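# Sharp Limits of Top-$t$ Learning and Risk Correction for Finite Classes under Random Label-Subset Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random label-subset query reveals whether the true label lies in a uniformly drawn set of $m$ out of $k$ labels. Su, Li, Hua and Yang gave an unbiased risk estimator for this protocol, an $n^{-1/2}$ excess-risk bound, and corrections for negative empirical risk. We determine how far such results can be improved for the top-$t$ error with $t\le k/4$, in the worst case over classes of $N$ predictors. By symmetry take $m\le k/2$, and let $\pi$ be the probability that a query misses a fixed list of $t$ labels. If the best risk in the class is at most $\rho$, the sample complexity of a small expected excess risk $\varepsilon$ is
$$\Theta\Big(\frac{k\log N}{m\,\varepsilon^2}\,\log\Big(1+\frac{\rho+\varepsilon}{\pi}\Big)\Big).$$
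For $\rho=0$ we also determine the sample complexity of learners that minimize an arbitrary data-dependent score computed without knowledge of the class. The better of two unbiased estimators attains it, so no correction improves its order. These learners are nevertheless suboptimal. For balanced queries and small $\varepsilon\ge t2^{-t}$, they need $\Omega(t/\varepsilon^2)$ examples on a family of two-predictor problems where a pairwise tournament needs $O(t/\varepsilon)$.

**Index Terms:** Label-subset queries, top-$t$ error, minimax lower bounds, risk correction, Condorcet cycles.

## I. Introduction

Yes/no questions about a label can be cheaper than the label itself. In the protocol of Su et al. [1], each example $(x,y)$ receives a random set $L$ of $m$ labels, and the learner sees only $x$, $L$ and $s=\mathbf 1\{y\in L\}$. For bounded Lipschitz losses, [1] writes the supervised risk as a difference of two observable means and bounds the excess risk of the empirical minimizer. That bound needs at least order $mk/\varepsilon^2$ examples to certify accuracy $\varepsilon$. Because the estimator can be negative, [1] also studies corrected versions, at predictors whose risk is bounded away from zero.

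Two questions remain. With exact labels, a finite class containing a perfect predictor is learned from $O(\varepsilon^{-1}\log N)$ examples. How much of this fast rate survives the queries? And can a better estimator or correction recover all that survives?

We answer both for the top-$t$ error, where a predictor outputs $t$ labels and errs if none is correct. This loss fits the framework of [1]: encode a list by its indicator vector $u$ and take $\ell(u,y)=\min\{1,1-u_y\}$. When $t\ge2$, two different predictions can both be correct. Their shared labels contribute nothing to the difference in risk, but they add noise to the responses. This noise can be removed when the query misses all the shared labels, which may be exponentially rare.

Assume $t\le k/4$, $m\le k/2$, a class of at most $N$ predictors, and $\varepsilon$ below an absolute constant. Our contributions are the following.

- We find the minimax sample complexity up to absolute constants, jointly in $k,m,t,N,\varepsilon$ and the risk level (Theorem 1). The lower bound covers improper learners. With balanced queries and $t\ge2\log_2(1/\varepsilon)$, the presence of a perfect predictor saves only a constant factor.
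- At zero risk, we find the sample complexity of minimizing any score computed without knowledge of the class (Theorem 2). This covers unbiased, corrected and regularized risk estimators. The lower bound comes from a Condorcet cycle among three predictors.
- We show that queries of size about $k/t$ are optimal among query distributions fixed in advance (Corollary 1). We also quantify how much score minimization loses against pairwise comparison (Corollary 2).

Section II discusses earlier work. Section III treats unrestricted learners, Section IV treats risk correction, and Section V draws consequences. The main proofs are in the appendices.

## II. Related Work

### A. Risk rewriting and correction

Unbiased risk estimators are standard for complementary labels [2], [3]. Non-negative correction was introduced for positive-unlabeled learning [4]; see [5] for a survey. Van Rooyen and Williamson [6] give upper bounds for general invertible label channels, and lower bounds through the channel's contraction coefficient. Here that coefficient is $2m(k-m)/(k(k-1))$. It accounts for a factor $k/m$ but does not depend on $t$.

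### B. Query feedback and list prediction

Hanneke et al. [7] characterize realizable learning from bandit feedback up to logarithms. Hutton, Melrod and Shao [8] give bounds for general families of membership queries. In both works the learner chooses its queries and predicts a single label. List prediction from exact labels is studied in [9]–[11].

The query size $k/t$ is familiar from group testing [12]. Losses proportional to the alphabet size are familiar from inference with one-bit messages [13].

### C. Tournaments and rankings

Our upper bound selects a predictor by pairwise tests, following Birgé [14] and Baraud, Birgé and Sart [15], with truncation in the style of Catoni [16]. The lower bound for unrestricted learners uses Assouad's method [17]. With exact labels, proper learners [18] and local regularizers [19] are known to fail on certain infinite multiclass classes. Our obstruction to ranking is caused by the queries and already occurs with two predictors.

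### D. Position of the present work

To our knowledge, neither the rate in Theorem 1 for $t\ge2$ nor a lower bound for all corrected objectives under this protocol was known. The new ingredients are an estimator of risk differences that screens out shared labels, a matching choice of overlap in the lower bound, and the cyclic coupling of Proposition 1.

## III. Top-$t$ Learning from Random Queries

### A. Problem setting

A *list* is a $t$-element subset of $\mathcal Y=\{1,\dots,k\}$, and $\ell(A,y)=\mathbf 1\{y\notin A\}$. A predictor $f$ maps $\mathcal X$ to lists and has risk $R(f)=E\,\ell(f(x),y)$.

An instance consists of a finite set $\mathcal X$, a class $\mathcal F$ of at most $N\ge2$ predictors, and a distribution of $(x,y)$. The upper bounds do not use finiteness of $\mathcal X$. Let $f^*$ minimize $R$ over $\mathcal F$, and put $\mathcal E(f)=R(f)-R(f^*)$.

A learner knows $\mathcal X$, $\mathcal F$ and all numerical parameters. It may randomize and may return a predictor outside $\mathcal F$.

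**Definition 1.** The sample complexity $n^*(\varepsilon,\rho)$ is the least $n$ for which some learner has $E\,\mathcal E(\hat f)\le\varepsilon$ on every instance with $R(f^*)\le\rho$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### B. Data generation process

**Assumption 1.** We have $1\le t\le k/4$ and $1\le m\le k/2$. The data are $n$ independent copies of $(x,o)$ with $o=(L,s)$. Here $L$ is a uniform $m$-subset of $\mathcal Y$, independent of $(x,y)$, and $s=\mathbf 1\{y\in L\}$.

The condition $m\le k/2$ loses nothing, since $(L,s)$ can be replaced by $(\mathcal Y\setminus L,1-s)$.

The *candidate set* $C$ is $L$ if $s=1$ and $\mathcal Y\setminus L$ otherwise. Thus $P(o\mid y)=w\,\mathbf 1\{y\in C\}$, where $w=\binom km^{-1}$. We write $E_y$ for expectation over $o$ given $y$. Put
$$\theta=\frac mk,\qquad \pi_j=\binom{k-j}{m}\Big/\binom km,\qquad \pi=\pi_t .$$
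For $0\le j<t$ we have $\pi_{j+1}/\pi_j=1-m/(k-j)$ and $\theta\le m/(k-j)\le4\theta/3\le2/3$. Hence
$$e^{-3\theta}\le\pi_{j+1}/\pi_j\le e^{-\theta},\qquad e^{-3\theta t}\le\pi\le e^{-\theta t}.\tag{1}$$

### C. Rewriting risk differences

Let $A\ne B$ be lists with $|A\setminus B|=a$, and let $J\subseteq A\cap B$ have size $j$. Define
$$d_J(A,B,o)=\frac{s\,\mathbf 1\{L\cap J=\emptyset\}}{c_j}\big(|L\cap A|-|L\cap B|\big),\qquad c_j=\frac{m\,\pi_{j+1}}{k-j-1}.$$
For $A=B$ set $d_J=0$.

**Lemma 1 (Screened estimator).** For every $y$,
$$E_y\,d_J=\ell(B,y)-\ell(A,y),\qquad E_y\,d_J^2\le\mathbf 1\{y\notin J\}\,\frac{\mathbf 1\{y\notin A\cap B\}+3a\theta}{\theta\,\pi_{j+1}} .$$

Screening removes the noise caused by labels in $J$, at the cost of a factor $1/\pi_{j+1}$.

Given a kernel with $z(A,B,o)=-z(B,A,o)$, the *tournament* returns
$$\hat f\in\arg\max_{f\in\mathcal F}\min_{g\in\mathcal F}\widehat D(f,g),\qquad \widehat D(f,g)=\frac1n\sum_{i=1}^n z(f(x_i),g(x_i),o_i).$$
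If $z(A,B,o)=\psi(B,o)-\psi(A,o)$, this is empirical minimization of $\psi$.

**Lemma 2 (Tournament bound).** Suppose that $\gamma>0$, $b\ge0$, and
$$E\,e^{-z(f^*(x),g(x),o)}\le1-\gamma\,(\mathcal E(g)-b)\quad\text{for all }g\in\mathcal F.$$
Then $E\,\mathcal E(\hat f)\le2b+2\log N/(\gamma n)$.

### D. Minimax sample complexity

**Theorem 1.** Under Assumption 1, for all $N\ge2$, $\rho\in[0,1]$ and $0<\varepsilon\le1/100$,
$$n^*(\varepsilon,\rho)\asymp\frac{\log N}{\theta\,\varepsilon^2}\,\log\Big(1+\frac{\rho+\varepsilon}{\pi}\Big).$$

The learner attaining this bound screens the shared labels of two lists exactly when $|A\setminus B|>\theta^{-1}\log(1+(\rho+\varepsilon)/\pi)$. This decision depends on the pair of lists. The next section shows that it cannot be replaced by evaluating each predictor separately.

## IV. The Limits of Risk Correction

### A. Score minimizers

**Definition 2.** A *score minimizer* uses $\mathcal X$, the data, the numerical parameters and its own randomness, but not $\mathcal F$, to form a strict total order $\prec$ on all predictors. It returns the first member of $\mathcal F$. Let $n^{\rm sc}(\varepsilon)$ be the analogue of $n^*(\varepsilon,0)$ for these learners.

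Minimizing any objective $S(f;\text{data})$, with ties broken by a fixed or random order, is of this form. The objective need not be additive, continuous or unbiased. The definition includes the estimator of [1], its non-negative and absolute-value corrections, classwise and mini-batch corrections, and any regularizer that does not depend on $\mathcal F$.

Two scores will suffice:
$$S_{\rm lin}(f)=-\sum_i s_i\,|L_i\cap f(x_i)|,\qquad S_{\rm miss}(f)=\sum_i s_i\,\mathbf 1\{L_i\cap f(x_i)=\emptyset\}.$$
After a known increasing affine transformation, each is unbiased for $R(f)$. The first ranks predictors as the positive-response term of the estimator in [1] does. The second gives the unbiased estimator $S_{\rm miss}/(nc_{t-1})$, which is never negative.

**Theorem 2.** There is an absolute constant $\varepsilon_0>0$ such that, under Assumption 1, for all $N\ge2$ and $0<\varepsilon\le\varepsilon_0$,
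$$n^{\rm sc}(\varepsilon)\asymp\log N\cdot\min\Big\{\frac1{\theta\varepsilon}+\frac t{\varepsilon^2},\ \frac1{\theta\pi\varepsilon}\Big\}.$$
Minimizing $S_{\rm lin}$ attains the first expression, and minimizing $S_{\rm miss}$ attains the second.

### B. A Condorcet cycle

No order satisfies $f_1\prec f_2\prec f_3\prec f_1$. We construct three random predictors such that each consecutive pair looks like a perfect predictor followed by an imperfect one.

Let $t\ge2$. Draw a uniform list $A$ and a uniform label $y\in A$. Define three laws of $(A,B,y)$:

- Under $P_=$, $B=A$.
- Under $P_1$, $B$ is uniform subject to $A\cap B=\{y\}$.
- Under $P_0$, $B$ is uniform subject to $A\cap B=\emptyset$.

The list $A$ is always correct, and $B$ is wrong exactly under $P_0$.

**Proposition 1 (Cyclic coupling).** Let Assumption 1 hold, let $t\ge2$, and let $\eta>0$ be below a suitable absolute constant. There exist a mixture $P=\eta_=P_=+\eta_1P_1+\eta_0P_0$ with $\eta_0\ge\eta/4$ and a law $Q$ of $(A_1,A_2,A_3,o)$ with the following properties. Write $\mu'$ for the law of $(A,B,o)$ under $P$, and $q$ for the law of $(A_1,A_2,o)$ under $Q$.

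1. $Q$ is invariant under cyclic rotation of the three lists and under permutations of the labels.
2. $q$ and $\mu'$ have the same $(A,B)$-marginal and the same $(A,o)$-marginal.
3. $\mathrm{KL}(q\,\|\,\mu')\lesssim\eta^2/t+\eta\theta\pi$.

## V. Consequences and Interpretation

### A. Choosing the query size

Theorem 1 and (1) give the following orders for $n^*/\log N$.

| Regime | Order |
|---|---|
| $\rho=1$ | $(k/m+t)/\varepsilon^2$ |
| $\rho=0$ and $m\le k/t$ | $k/(m\varepsilon)$ |
| $\rho=0$ and $\pi\ge\varepsilon$ | $k/(m\pi\varepsilon)$ |
| $\rho=0$ and $\pi\le\varepsilon^2$ | $t/\varepsilon^2$ |

Without a restriction on the risk, all query sizes between $k/t$ and $k/2$ are equally good. At zero risk they can differ by a factor of order $1/\varepsilon$.

**Corollary 1.** For the parameter ranges of Theorem 1, the choice $m=\lfloor k/(2t)\rfloor$ gives
$$n^*(\varepsilon,\rho)\asymp t\,(\rho+\varepsilon)\,\varepsilon^{-2}\log N .$$
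No distribution of query sets that is fixed before the instance, and sampled independently of the examples, achieves a smaller order.

The proof is at the end of Appendix B.

### B. The cost of minimizing a score

**Corollary 2.** Let $\varepsilon$ be below a suitable absolute constant.

(a) Over all parameters satisfying Assumption 1,
$$\sup\frac{n^{\rm sc}(\varepsilon)}{n^*(\varepsilon,0)}\asymp\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

(b) Let $m=k/2$, $t\le k/4$ and $\varepsilon\ge t2^{-t}$. Consider zero-risk instances with two predictors whose lists, at each $x$, either coincide or share at most one label. A tournament reaches expected risk $\varepsilon$ on all of them with $O(t/\varepsilon)$ examples. Every score minimizer needs $\Omega(t/\varepsilon^2)$ examples to do so.

*Proof.* (a) Put $\xi=\varepsilon/\pi$ and $l=\log(1/\varepsilon)$. By Theorems 1 and 2, the ratio has order
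$$\frac{\min\{\varepsilon+\theta t,\ \xi\}}{\log(1+\xi)}.$$
By (1), $\varepsilon+\theta t\le2l+\log(1+\xi)$. Treating $\xi\le l$ and $\xi>l$ separately bounds the ratio by $O(l/\log l)$. For the matching lower bound, take $m=k/2$, $t=\lceil\log_2(l/\varepsilon)\rceil$ and $k$ large. Then $\xi\in[l,3l]$ and $\theta t\ge l/2$.

(b) Take $J=A\cap B$, so that $j\le1$ whenever $A\neq B$. At zero risk, Lemma 1 and (1) give $E\,d_J(f^*(x),g(x),o)^2\le c\,t\,\mathcal E(g)$ for an absolute constant $c$. Use the kernel $\chi(d_J/(2ct))$, with $\chi$ as in (2) below. Lemma 2 then applies with $b=0$ and $\gamma=1/(4ct)$.

For $N=2$, the instances proving (10) in Appendix D have the stated overlap property. Since $\pi\le2^{-t}\le\varepsilon/t$, (10) gives the lower bound. ∎

## VI. Conclusion

For finite classes and $t\le k/4$, the cost of top-$t$ learning from random subset queries is governed by the query size and by the probability that a query misses a list. At zero risk, no class-independent correction improves on the better of two unbiased estimators by more than a constant factor in the worst case. Pairwise comparison can improve on them by an unbounded factor.

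Theorem 2 concerns exact minimizers, so it does not address the effect of correction on optimization observed in [1]. We have not optimized constants. Infinite classes, and the analogue of Theorem 2 at positive risk, remain open.

## Appendix A. Proofs of Lemmas 1 and 2

We repeatedly use the following *swap symmetry*. Match two disjoint label sets of equal size into pairs. Call a pair *split* if the query contains exactly one of its labels. Exchanging the two labels of a pair preserves the law of the query. Hence, given which pairs are split and the membership of all other labels, the orientations of the split pairs are independent fair signs.

### Proof of Lemma 1

If $y\in J$, both $d_J$ and the loss difference vanish. So let $y\notin J$. Match $A\setminus B$ with $B\setminus A$ into pairs $(i,i')$. Then $c_jd_J$ is the sum over pairs of
$$\mathbf 1\{y\in L,\ L\cap J=\emptyset\}\,\big(\mathbf 1\{i\in L\}-\mathbf 1\{i'\in L\}\big).$$
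By swap symmetry, a pair not containing $y$ contributes mean zero, and all cross products have mean zero.

The number $c_j$ is the probability that $L$ contains one specified label and avoids $j+1$ others. A pair containing $y$ therefore contributes mean $c_j$ if $y\in A$, mean $-c_j$ if $y\in B$, and second moment $c_j$. Any other pair contributes second moment
$$2c_j\frac{m-1}{k-j-2}\le2c_j\frac m{k-j-1}\le3\theta c_j .$$
Both claims follow, using $c_j\ge\theta\pi_{j+1}$. ∎

### Proof of Lemma 2

Let $Z=\max_g\big[\gamma(\mathcal E(g)-b)-\widehat D(f^*,g)\big]$. The hypothesis and independence give $E\,e^{nZ}\le N$, so $EZ\le\log N/n$.

For every $g$ we have $\widehat D(f^*,g)\ge-\gamma b-Z$. By the choice of $\hat f$, also $\widehat D(\hat f,f^*)\ge-\gamma b-Z$. Antisymmetry now gives
$$\gamma(\mathcal E(\hat f)-b)-Z\le\widehat D(f^*,\hat f)\le\gamma b+Z .$$
Rearrange and take expectations. ∎

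## Appendix B. Proofs of Theorem 1 and Corollary 1

### Upper bound

Put $r=\rho+\varepsilon$, $\Lambda=\log(1+r/\pi)$ and $V=\Lambda/\theta$. For lists with $|A\setminus B|=a$, let $d=d_\emptyset$ if $a\le V$, and $d=d_{A\cap B}$ otherwise. This kernel is antisymmetric.

Suppose $a\le V$. Lemma 1, together with $\pi_1\ge1/2$ and $\Lambda\ge r/2$, gives
$$E_yd^2\le\frac2\theta\,\mathbf 1\{y\notin A\cap B\}+6a\le\frac{4V}r\,\mathbf 1\{y\notin A\cap B\}+6V .$$

Suppose $a>V$. Then $E_yd^2=0$ for $y\in A\cap B$. For other $y$, use (1), the fact that $(1+v)e^{-v}$ decreases on $[0,\infty)$, and $1/\pi=(e^\Lambda-1)/r$:
$$E_yd^2\le\frac{3(1+a\theta)e^{-(a-1)\theta}}{\theta\pi}\le\frac{5(1+\Lambda)(1-e^{-\Lambda})}{\theta r}\le\frac{10V}r .$$

Now take $A=f^*(x)$ and $B=g(x)$. We have $P(y\notin A\cap B)\le2\rho+\mathcal E(g)$, so
$$Ed=\mathcal E(g),\qquad Ed^2\le30V+10V\mathcal E(g)/\varepsilon .$$
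The odd function $\chi(v)=\max\{-1,\min\{1,v\}\}$ satisfies
$$e^{-\chi(v)}\le1-v+v^2\qquad(v\in\mathbb R).\tag{2}$$
With $z=\chi(\lambda d)$ and $\lambda=\varepsilon/(240V)$, it follows that
$$Ee^{-z}\le1-\tfrac\lambda2\big(\mathcal E(g)-\tfrac\varepsilon4\big).$$
By Lemma 2, any $n\ge1920\,V\varepsilon^{-2}\log N$ suffices.

### Lower bound

We may assume $\rho\le1/100$. Indeed, $n^*$ is nondecreasing in $\rho$, and the claimed expression changes by at most a constant factor on $[1/100,1]$. For this part put
$$\Delta=4\varepsilon,\qquad r=\rho+\Delta\le\tfrac1{20},\qquad\Lambda=\log(1+r/\pi),\qquad a=\Big\lceil\frac{1+\Lambda}{6\theta}\Big\rceil .$$
Write $H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$, and let $U_S$ be the uniform law on $S$. Write $\mathsf E\,h=\sum_o w\,h(C)$. This is the sum of two expectations, over a uniform $m$-set and over a uniform $(k-m)$-set.

We construct distributions $p_\pm$ and predictors $f_\pm$ with three properties.

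- (i) $f_\pm$ is optimal among all predictors under $p_\pm$, with risk $\rho/2$.
- (ii) The excess risks of any predictor under $p_+$ and $p_-$ sum to at least $\Delta$.
- (iii) The two laws of $(x,o)$ satisfy $H^2\le600\,\theta\Delta^2/\Lambda$.

**Case 1: $a<t$.** Use a single feature point. Choose disjoint label sets $K,A',B'$ of sizes $j=t-a$, $a$ and $a$. Let $f_+=K\cup A'$, $f_-=K\cup B'$, and
$$p_\pm=(1-r)U_K+\tfrac{r\pm\Delta}2\,U_{A'}+\tfrac{r\mp\Delta}2\,U_{B'} .$$
By (1), $\theta t\le\Lambda+\log(1/r)$. Since $r\le1/20$, this gives $r\theta t\le(1+\Lambda)/6$, and hence $rt\le a$. Each label in $K$ therefore has mass at least $1/t$, and every other label has mass at most $1/t$. This proves (i).

It also shows that any list has $(p_++p_-)$-mass at most $2(1-r)+r$. Its two risks thus sum to at least $r=\rho+\Delta$, which proves (ii).

Let $\kappa,\alpha,\beta$ be the sizes of the intersections of $C$ with $K,A',B'$. With the convention $0/0=0$,
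$$H^2\le\mathsf E\,\frac{(p_+(C)-p_-(C))^2}{p_+(C)+p_-(C)}\le\frac{\Delta^2}{a^2}\,\mathsf E\,\frac{(\alpha-\beta)^2}{\kappa/j+r(\alpha+\beta)/a}.$$
By swap symmetry, the numerator can be replaced by the number of split pairs, which is at most $\alpha+\beta$. Separating $\kappa=0$ from $\kappa\ge1$ gives
$$H^2\le\frac{\Delta^2}{a^2}\,\mathsf E\Big[\frac ar\,\mathbf 1\{\kappa=0\}+\frac{2j(\alpha+\beta)}{\kappa+1}\Big].$$
For either size of $C$, the probability that $\kappa=0$ is at most $\pi_j$. For $i\notin K$, exchangeability within $K\cup\{i\}$ gives $E[\mathbf 1\{i\in C\}/(\kappa+1)]\le1/(j+1)$. Therefore
$$H^2\le\frac{\Delta^2}a\Big(\frac{2\pi_j}r+8\Big).$$
By (1), $\pi_j\le\pi e^{3\theta a}\le\pi e^{2+\Lambda}=e^2(\pi+r)$. Also $r/(\pi+r)=1-e^{-\Lambda}\ge\Lambda/(1+\Lambda)$. Hence
$$H^2\le\frac{6\theta\Delta^2}{1+\Lambda}\cdot23\,\frac{\pi+r}r\le\frac{138\,\theta\Delta^2}\Lambda .$$

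**Case 2: $a\ge t$.** Here $6\theta t\le4+\Lambda$, while (1) gives $\Lambda\le1+3\theta t$. So $3\theta t\le5$, and $\Lambda\le r/\pi\le e^5r$.

Use two feature points. The first has mass $1-r$ and a fixed label contained in both predictions. At the second, $f_+$ and $f_-$ output disjoint lists $A$ and $B$, and the label measure is $\frac{r\pm\Delta}2U_A+\frac{r\mp\Delta}2U_B$. Property (i) is immediate. Property (ii) holds because a list covers at most half of $A\cup B$.

Let $W$ be the number of split pairs in a matching of $A$ with $B$. Each pair is split with probability at most $2\theta$. As in Case 1,
$$H^2\le\frac{\Delta^2}{rt}\,\mathsf E\,\frac W{|C\cap(A\cup B)|}\le\frac{\Delta^2}{rt}\,\mathsf E\,\mathbf 1\{W\ge1\}\le\frac{2\Delta^2}{rt}\min\{1,2t\theta\}.\tag{3}$$
This is at most $4e^5\theta\Delta^2/\Lambda$, which proves (iii).

**Assouad's argument.** Take $h=\lfloor\log_2N\rfloor$ disjoint copies of the construction, each of mass $1/h$, with independent uniform signs. Let $\mathcal F$ consist of the $2^h$ combinations of $f_+$ and $f_-$.

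Changing one sign changes the law of the sample by at most $\sqrt{nH^2/h}$ in total variation. By (i) and (ii), every learner has average excess risk at least
$$\frac\Delta2\Big(1-\sqrt{nH^2/h}\Big).$$
This exceeds $\varepsilon$ when $n<h/(4H^2)$. By (iii), $n^*\gtrsim\Lambda\log N/(\theta\varepsilon^2)$. Since $r\ge\rho+\varepsilon$, the theorem follows. ∎

### Proof of Corollary 1

For the stated $m$ we have $\theta\asymp1/t$ and $\pi\ge1-t\theta\ge1/2$. Theorem 1 gives the first claim.

For an arbitrary query distribution, again assume $\rho\le1/100$, and use the construction of Case 2 with a uniformly random relabeling of $\mathcal Y$. The average of $H^2$ is a mixture of its values under uniform queries of fixed sizes. By (3), which does not use $a\ge t$, each of these values is at most $2\Delta^2/(rt)$. Some relabeling therefore satisfies this bound, and Assouad's argument applies. ∎

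## Appendix C. Proof of Proposition 1

Let $\mu_=,\mu_1,\mu_0$ be the laws of $(A,B,o)$ under $P_=,P_1,P_0$. All densities below are taken relative to the uniform law on the relevant configurations of lists, times the weight $w$ on observations. The symbol $\mathsf E$ now also averages over the lists.

Put $\alpha=|A\cap C|$ and $\beta=|B\cap C|$. The densities of $\mu_=,\mu_1,\mu_0$ are
$$\alpha/t,\qquad\mathbf 1\{A\cap B\subseteq C\},\qquad\alpha/t .$$
All three laws have the same $(A,o)$-marginal $\nu$, whose density is $\alpha/t$. Let $\eta\le1/4$ and
$$\mu=\tfrac12\mu_=+(\tfrac12-\eta)\mu_1+\eta\mu_0 .$$
Only $\mu_0$ is asymmetric in $A$ and $B$. We complete most of its asymmetric part into triangles.

**Step 1: triangles.** Consider triples of lists with
$$A\cap B=\emptyset,\qquad A\cap D=\{u\},\qquad B\cap D=\{v\}.$$
Put $\delta=|D\cap C|$ and $I=\mathbf 1\{u,v\in C\}$, and define
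$$\tilde\alpha=1+|C\cap(A\setminus\{u\})|,\qquad\tilde\beta=1+|C\cap(B\setminus\{v\})|,$$
$$G=\big(1/\tilde\beta-1/\tilde\alpha\big)_+,\qquad M=\tilde\alpha+2+|C\cap(D\setminus\{u,v\})| .$$
Always $M\ge\delta$. When $I=1$ we have $\tilde\alpha=\alpha$, $\tilde\beta=\beta$ and $M=\alpha+\delta$. Set
$$T_0=\eta\,t\,I\,G,\qquad T=t\,I\min\Big\{\eta G,\frac1{8M}\Big\}.$$
Let $\tau$ be the measure on $(A,B,D,o)$ with density $T$. Write $\tau_{AB},\tau_{BD},\tau_{DA}$ for its marginals on the indicated ordered pair together with $o$.

Given $(A,B,C)$, the labels $u$ and $v$ are independent and uniform in $A$ and $B$. Hence
$$E[T_0\mid A,B,C]=\eta\,\frac{(\alpha-\beta)_+}t\,\mathbf 1\{\beta\ge1\}.\tag{4}$$
When $I=1$, $T$ is at most both $t/(8\alpha)$ and $t/(8\delta)$. Moreover $E[I\mid A,B,C]=\alpha\beta/t^2$ and $E[I\mid D,C]\le\delta^2/t^2$. So
$$E[T\mid B,C]\le\frac\beta{8t},\qquad E[T\mid D,C]\le\frac\delta{8t}.\tag{5}$$

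**Step 2: moment bounds.** We claim that
$$t\,\mathsf E[I\,G^2M]\lesssim\frac1t,\qquad\mathsf E\big[(\mathbf 1\{u\in C\}+\mathbf 1\{v\in C\})\,G^2M^2\big]\lesssim\frac1t.\tag{6}$$
Fix the triple, whose union $U$ has at most $3k/4$ labels. Fix also the size $|C|=pk$, where $p\in\{\theta,1-\theta\}$. Relative to independent Bernoulli$(p)$ membership, the law of $C\cap U$ has density
$$\frac{P\big(\mathrm{Bin}(k-|U|,p)=pk-|C\cap U|\big)}{P\big(\mathrm{Bin}(k,p)=pk\big)}\lesssim1 .$$
Indeed, by the standard Stirling estimates, the numerator is $O((kp(1-p))^{-1/2})$ and the denominator is at least $(8kp(1-p))^{-1/2}$. It therefore suffices to prove (6) under independent membership.

Put $\zeta=1+pt$. The usual binomial moment bounds give $\|\tilde\alpha-\tilde\beta\|_8\lesssim\sqrt\zeta$ and $\|M\|_8\lesssim\zeta$. For $Z\sim\mathrm{Bin}(t-1,p)$, shifting the index in the binomial sum gives
$$E\frac1{(Z+1)\cdots(Z+8)}\le(pt)^{-8}.$$
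Since also $\tilde\alpha\ge1$, we get $\|1/\tilde\alpha\|_8=\|1/\tilde\beta\|_8\lesssim1/\zeta$.

Now $G\le|\tilde\alpha-\tilde\beta|/(\tilde\alpha\tilde\beta)$, so Hölder's inequality yields $E[G^2M^j]\lesssim\zeta^{j-3}$ for $j=1,2$. The pair $(G,M)$ is independent of the membership of $u$ and $v$. The two quantities in (6) are thus $O(tp^2/\zeta^2)$ and $O(p/\zeta)$, and both are $O(1/t)$.

**Step 3: the cyclic law.** Let $\sigma$ be the measure on disjoint pairs with density $\eta\min\{\alpha,\beta\}/t$. The measure $\Sigma=(\frac12-\eta)\mu_1+\sigma$ is symmetric in the two lists. Off the diagonal define
$$q=\Sigma+\tau_{AB}+\tau_{BD}+\tau_{DA},$$
and on the diagonal define
$$q(A,A,o)=\nu(A,o)-\sum_{B\ne A}q(A,B,o).$$
By (4), $\sigma+\tau_{AB}\le\eta\mu_0$. By (5), the marginals of $\tau_{BD}$ and $\tau_{DA}$ on the first list and $o$ are each at most $\nu/8$. Consequently
$$q(A,A,o)\ge\tfrac14\nu(A,o)\ge\tfrac12\sum_B\Sigma(A,B,o).\tag{7}$$
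So $q$ is a probability law with $(A,o)$-marginal $\nu$.

For each $o$, assign weights to triples as follows:

- the triangle $(A,B,D)$ gets weight $\tau(A,B,D,o)$;
- the triple $(A,A,B)$ with $B\ne A$ gets weight $\Sigma(A,B,o)/2$;
- the triple $(A,A,A)$ gets weight $\frac13\big[q(A,A,o)-\frac12\sum_B\Sigma(A,B,o)\big]$.

These weights are nonnegative by (7). Their marginals on the three cyclically consecutive pairs add up to $q$. Let $Q$ be the sum of the three rotations of this measure. Then $Q$ is a probability law with pair marginal $q$, and it has property 1.

**Step 4: the divergence.** We bound $\sum(q-\mu)^2/\mu$ on each type of pair.

*Disjoint pairs.* Here $0\le q\le\mu$, so the contribution is at most the missing mass. By (4), that mass is $\eta\varphi+\mathsf E[T_0-T]$, where $\varphi$ is the probability that $C\cap B=\emptyset$ given a label $y\notin B$. In falling factorials,
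$$\varphi=\frac{m\,(k-m)_t+(k-m)\,(m)_t}{(k)_{t+1}}\le\frac{2m\pi}{k-t}\le3\theta\pi .$$
Looking at a single label of $B$ also gives $\varphi\le2m(k-m)/(k(k-1))\le2/3$.

We have $T_0\ne T$ only if $8\eta GM>1$, so $T_0-T\le8\eta^2t\,I\,G^2M$. By (6), the missing mass is at most
$$\eta\min\{3\theta\pi,\,2/3\}+O(\eta^2/t).\tag{8}$$

*Pairs sharing one label.* Here $q-\mu=\tau_{BD}+\tau_{DA}$ and $\mu\ge\mu_1/4$. Given $(B,D,A\setminus\{u\},C)$, the value of $G$ is fixed and $u$ is uniform in $D\setminus\{v\}$. Thus
$$E[T_0\mid B,D,A\setminus\{u\},C]=\eta\,t\,G\,\mathbf 1\{v\in C\}\,\frac{\delta-1}{t-1}\le\eta\,G\,M\,\mathbf 1\{v\in C\}.$$
The density of $\mu_1$ at $(B,D,o)$ is $\mathbf 1\{v\in C\}$. Jensen's inequality and (6) give
$$\sum\frac{\tau_{BD}^2}{\mu_1}\le\eta^2\,\mathsf E\big[\mathbf 1\{v\in C\}\,G^2M^2\big]\lesssim\frac{\eta^2}t .$$
Conditioning on $(A,D,B\setminus\{v\},C)$ gives the same bound for $\tau_{DA}$.

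*Equal pairs.* For fixed $(A,o)$, the differences $q-\mu$ sum to zero over $B$. Also, $\mu$ puts mass $\nu(A,o)/2$ on the diagonal and the same mass off it. By Cauchy–Schwarz, the diagonal contribution is at most the off-diagonal contribution.

Altogether,
$$\mathrm{KL}(q\,\|\,\mu)\le\sum\frac{(q-\mu)^2}\mu\lesssim\frac{\eta^2}t+\eta\theta\pi.\tag{9}$$

**Step 5: matching the marginals.** Let $\eta_=,\eta_1,\eta_0$ be the $q$-probabilities of the three types of pairs, and define $P$ with these weights. By (8), $\eta_0\ge\eta/4$ when $\eta$ is small enough.

By permutation invariance, $q$ and $\mu'$ have the same $(A,B)$-marginal. Both have $(A,o)$-marginal $\nu$. This is property 2.

Finally, $\mu$ and $\mu'$ have the same conditional law of $o$ given $(A,B)$. The chain rule gives $\mathrm{KL}(q\|\mu')\le\mathrm{KL}(q\|\mu)$, so (9) proves property 3. ∎

## Appendix D. Proof of Theorem 2

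### Upper bounds

Write $A=f^*(x)$ and $B=g(x)$. At zero risk, $y\in A$ almost surely.

For $S_{\rm miss}$, the kernel almost surely equals $z=s\,\mathbf 1\{L\cap B=\emptyset\}$. This is a Bernoulli variable with mean $c_{t-1}\mathcal E(g)\ge\theta\pi\,\mathcal E(g)$. Lemma 2 applies with $b=0$ and $\gamma=\theta\pi/2$.

For $S_{\rm lin}$, take
$$z=\lambda s\,(|L\cap A|-|L\cap B|),\qquad\lambda=\min\Big\{1,\frac\varepsilon{64t\theta}\Big\}.$$
Match $A\setminus B$ with $B\setminus A$. Condition on $y\in L$ and, if $y$ has a partner, on the membership of that partner. Any $j$ further labels then all lie in $L$ with probability at most $\theta^j$, because $(m-1)/(k-2)\le\theta$.

By swap symmetry and $\cosh\lambda\le1+\lambda^2$, the pairs not containing $y$ contribute a factor of at most
$$(1+\theta\lambda^2)^{2t}\le1+4t\theta\lambda^2$$
to the conditional mean of $e^{-z}$. If $y\notin B$, its own pair contributes the factor $e^{-\lambda}$ on an event of probability $c_0\ge\theta/2$. Since $P(s=1)=\theta$,
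$$E_ye^{-z}\le1+4t\theta^2\lambda^2-(1-e^{-\lambda})\,c_0\,\ell(B,y)\le1-\frac{\lambda\theta}4\Big(\ell(B,y)-\frac\varepsilon4\Big).$$
By Lemma 2, any $n\ge16\log N/(\lambda\theta\varepsilon)$ suffices. This has the order of the first expression in the theorem.

### Lower bound

Theorem 1 gives $n^{\rm sc}\gtrsim\log N/(\theta\varepsilon)$, which settles $t=1$. For $t\ge2$ it remains to show that every score minimizer needs
$$n\gtrsim\log N\cdot\min\Big\{\frac t{\varepsilon^2},\ \frac1{\theta\pi\varepsilon}\Big\}.\tag{10}$$
Apply Proposition 1 with $\eta=3200\varepsilon$, and suppose that
$$n\,\mathrm{KL}(q\,\|\,\mu')<\tfrac16\log N.\tag{11}$$
We show that the learner fails on some instance.

**A random instance.** Let $x$ be uniform on a large finite set $\mathcal X$. Independently at each point, draw $(f(x),y(x))$ from the $(A,y)$-marginal of $P$. Then draw $g_1(x),\dots,g_{N-1}(x)$ independently from the conditional law of $B$ given $(A,y)$. The label of $x$ is $y(x)$, and $\mathcal F=\{f,g_1,\dots,g_{N-1}\}$.

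Always $R(f)=0$. As $|\mathcal X|\to\infty$, $\min_jR(g_j)\to\eta_0$ in probability, and the sampled points are distinct with probability tending to one. Condition on their being distinct.

Let $\mathcal V$ consist of the functions $f$ and $y$, the data, and the learner's randomness. Then $\mathcal V$ determines the order $\prec$. Given $\mathcal V$, the $g_j$ are independent and identically distributed. Let $\mathbb P$ be the law of $(\mathcal V,g_1)$.

**The cyclic comparison law.** Define $\mathbb Q$ like $\mathbb P$, except at the $n$ sampled points. At each of these, draw $(f(x_i),g_1(x_i),o_i)$ from $q$. Then draw $y(x_i)$ from its conditional law under $\mathbb P$ given this triple. We have
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=n\,\mathrm{KL}(q\,\|\,\mu').$$

The law of $\mathcal V$ is the same under $\mathbb P$ and $\mathbb Q$. Indeed, the $(A,o)$-marginals agree by property 2. Under both laws $y\in A\cap C$, and permutation invariance makes $y$ uniform on that set given $(A,o)$.

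Now build predictors $f_1,f_2,f_3$ and the observations by using $Q$ independently at the sampled points, and its marginal on lists at all other points. By properties 1 and 2, each of $(f_1,f_2)$, $(f_2,f_3)$ and $(f_3,f_1)$, taken jointly with the data, has the $\mathbb Q$-law of $(f,g_1,\text{data})$. At most two of the relations $f_1\prec f_2$, $f_2\prec f_3$, $f_3\prec f_1$ can hold. So the event $F=\{f\not\prec g_1\}$ satisfies
$$\mathbb Q(F)\ge1/3 .$$

**Using all $N$ predictors.** Let $\Gamma$ be the event that $\mathbb P(F\mid\mathcal V)\le1/(64N)$. Suppose $\mathbb P(\Gamma)\ge5/6$. Since $\Gamma$ depends only on $\mathcal V$, we then have $\mathbb Q(F\cap\Gamma)\ge1/6$, whereas $\mathbb P(F\cap\Gamma)\le1/(64N)$. Data processing gives
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\ge\tfrac16\log(64N)-\log2=\tfrac16\log N,$$
contradicting (11). Hence $\mathbb P(\Gamma^c)>1/6$.

On $\Gamma^c$, conditional independence shows that $f\not\prec g_j$ for some $j$ with probability at least
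$$1-\Big(1-\frac1{64N}\Big)^{N-1}\ge1-e^{-1/128}\ge\frac1{129}.$$
In that event, the learner's output has risk at least $\min_jR(g_j)$. Letting $|\mathcal X|\to\infty$, its worst-case expected risk is at least
$$\frac{\eta_0}{774}\ge\frac{800\,\varepsilon}{774}>\varepsilon .$$
So (11) must fail for any successful score minimizer, and property 3 gives (10). ∎
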